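# Interlaced $P$-split formulations: The convex hull of a two-ellipsoid disjunction with $\lceil 2\sqrt{n-1}\,\rceil$ auxiliary variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many auxiliary variables are needed to form the convex hull of a disjunction between two ellipsoids in $\mathbb R^n$. The extended convex hull formulation uses $n$. The $P$-split formulations of Kronqvist, Misener and Tsay can use fewer, but in general only approximate the hull. For every $P$, we construct a formulation with at most $P+1$ second-order cones and $P+\lceil (n-1)/P\rceil$ auxiliary variables whose relaxation projects onto the convex hull in the original and binary variables. The best $P$ gives $\lceil 2\sqrt{n-1}\,\rceil$ auxiliary variables. If the generalized eigenvalues of the two ellipsoids are distinct, no formulation with this property and any finite number of linear, convex quadratic and second-order cone constraints has fewer. Under the same assumptions, we obtain the exact trade-off between auxiliary variables and nonlinear constraints.

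## 1 Introduction

A disjunctive constraint is usually encoded by a big-M formulation, which is small and often weak, or by an extended convex hull formulation [1, 4], which is as strong as possible but copies the variables. Kronqvist, Misener and Tsay [9] introduced the $P$-split formulations as a compromise. They divide each separable constraint into $P$ partial sums and convexify the disjunction in the space of these sums. The number of auxiliary variables is then independent of the dimension $n$. The price is exactness: by Theorem 6 of [9], no $P$-split formulation gives the hull of disjoint disjuncts with strictly convex constraint functions and additive bounds.

This paper asks how far the number of auxiliary variables can be reduced without paying that price. We answer the question for two disjuncts that each consist of one strictly convex quadratic constraint. The main idea is to let the groups of a split contain linear combinations of the variables, chosen by eigenvalue interlacing, and to bound the norm of each group. The results are as follows.

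- For any two ellipsoids, $\lceil 2\sqrt{n-1}\,\rceil$ auxiliary variables suffice for an ideal second-order cone formulation. For $n=784$, the largest dimension tested in [9], this is 56 instead of 784.
- If the generalized eigenvalues are distinct, this number is optimal among *admissible* formulations. These allow any finite number of linear, convex quadratic and second-order cone constraints, among others, but not general semidefinite constraints. With repeated eigenvalues, the best formulation in our class is within four variables of the admissible optimum.
- For generic disjoint ellipsoids with $n\ge4$, requiring the hull only in the original variables saves an admissible formulation at most two variables.

Related work includes the theorem of Conforti, Di Summa and Faenza [5] that polynomial-size linear formulations of the hull of two polytopes can require $\Omega(n)$ auxiliary variables. Their proof counts facets, so it needs a bound on the number of constraints. Vielma [12] removes the variable copies for special families, including homothetic sets. We are not aware of an earlier exact second-order cone formulation with $o(n)$ auxiliary variables for general pairs of ellipsoids.

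Our lower bound starts from the slack factorization of a conic lift [8, 13]. The facial structure of cones has been used to obstruct lifts by Fawzi [7], and semialgebraic certificates at generic points by Scheiderer [11]. The number $\lceil 2\sqrt{n-1}\,\rceil$ also arises in work of Li and Shu [10] for a different quantity, the matrix size of semidefinite lifts of a single ball.

Section 2 gives the setting. Section 3 constructs the formulations, and Section 4 proves their optimality. Section 5 treats sharp formulations, and Section 6 discusses implementation.

## 2 Background

For $n\ge2$ and positive definite $A_0,A_1$, we consider the disjunction

$$[\,x\in E_0\,]\ \lor\ [\,x\in E_1\,],\qquad E_l=\{x\in\mathbb R^n:(x-c_l)^\top A_l^{-1}(x-c_l)\le1\}.\tag{1}$$

The disjuncts in [9] also contain a domain constraint $x\in\mathcal X$. We assume that $\mathcal X$ contains both ellipsoids and omit it.

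Let $0<\theta_1\le\dots\le\theta_n<1$ be the eigenvalues of $(A_0+A_1)^{-1}A_1$. After a linear change of variables,

$$A_1=\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n),\qquad A_0=I-\Theta .$$

For separable constraints, this change only rescales and reorders the variables. We call $\theta_i$ the *level* of $x_i$.

Put $h_l(u)=(u^\top A_lu)^{1/2}$, and let $\lambda_0,\lambda_1$ be the binary variables of the disjuncts. The convex hull of (1) in the $(x,\lambda)$-space is

$$\mathcal H=\Big\{(x,\lambda):\ \lambda\ge0,\ \lambda_0+\lambda_1=1,\ \ u^\top(x-\lambda_0c_0-\lambda_1c_1)\le\lambda_0h_0(u)+\lambda_1h_1(u)\ \ \forall u\Big\}.\tag{2}$$

The inequalities indexed by $u$ say that $x\in\lambda_0E_0+\lambda_1E_1$.

**Definition 1.** A cone is *admissible* if it is closed, convex, pointed and semialgebraic, and has only finitely many faces of dimension at least two. An *admissible constraint* requires an affine function of the variables to lie in such a cone. The constraint is *nonlinear* if the cone is not polyhedral.

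Examples are linear equations and inequalities, convex quadratic constraints, and second-order cone constraints of any dimension. Thus every $P$-split formulation of (1) over a box consists of admissible constraints. Some restriction on the cones is necessary, since the cone generated by $\mathcal H$ describes $\mathcal H$ without auxiliary variables.

**Definition 2.** An *admissible formulation with $k$ auxiliary variables* is a finite system of admissible constraints in $(x,\lambda,y)$, with $y\in\mathbb R^k$, that includes $\lambda_0+\lambda_1=1$. It is *ideal* if its continuous relaxation projects onto $\mathcal H$. It is *sharp* if the relaxation projects onto $\operatorname{conv}(E_0\cup E_1)$ in the $x$-space.

Here "ideal" refers to the projection, and we impose no condition on extreme points in the lifted space. An ideal formulation is sharp, and with binary $\lambda$ it encodes (1) correctly. The extended convex hull formulation is ideal, with two cones and $k=n$ after one copy of $x$ is eliminated.

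The substitution $x\mapsto x-\lambda_0c_0-\lambda_1c_1$ removes the centers from (2). We therefore take $c_0=c_1=0$ in Sections 3 and 4.

## 3 Ideal formulations with few auxiliary variables

We use an explicit form of the classical converse to Cauchy's interlacing theorem; see Fan and Pall [6].

**Lemma 1.** *Let $\sigma_0<\rho_1<\sigma_1<\dots<\rho_q<\sigma_q$. Define $\gamma_0,\dots,\gamma_q>0$ by*

$$\gamma_r^2=\frac{\prod_i(\sigma_r-\rho_i)}{\prod_{r'\ne r}(\sigma_r-\sigma_{r'})}.$$

*Let $U$ be the $(q+1)\times q$ matrix whose column $U_i$ is $\big(\gamma_r/(\sigma_r-\rho_i)\big)_{r=0}^q$ divided by its length. Then*

$$U^\top\gamma=0,\qquad U^\top U=I,\qquad U^\top\operatorname{diag}(\sigma)U=\operatorname{diag}(\rho),$$

*and all entries in row $0$ of $U$ are negative.*

*Proof.* The numerator and denominator of $\gamma_r^2$ each have $q-r$ negative factors, so the ratio is positive. Partial fractions give

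$$\sum_r\frac{\gamma_r^2}{z-\sigma_r}=\frac{\prod_i(z-\rho_i)}{\prod_r(z-\sigma_r)}.$$

Setting $z=\rho_i$ shows that $U_i^\top\gamma=0$. The vector $(\operatorname{diag}(\sigma)-\rho_iI)U_i$ is a multiple of $\gamma$. Hence $U_j^\top\operatorname{diag}(\sigma)U_i=\rho_iU_j^\top U_i$ for all $i,j$. Exchanging $i$ and $j$ shows that both sides vanish when $i\ne j$. The sign claim follows from $\sigma_0<\rho_i$. ∎

Choose breakpoints $0=\tau_0<\tau_1<\dots<\tau_P=1$, each labeling one group. Introduce variables $t_1,\dots,t_{P-1}$, and give $t_s$ the level $\tau_s$.

If the level of $x_i$ is a breakpoint, place $x_i$ in that group. To every other $x_i$, and to every $t_s$, assign the open interval between the nearest breakpoints strictly below and strictly above its level. A *chain* is a set of these variables whose intervals are pairwise disjoint. No point lies in more than

$$\kappa=\max_{1\le s\le P}\Big(\big|\{i:\tau_{s-1}<\theta_i<\tau_s\}\big|+\big|\{\tau_{s-1},\tau_s\}\cap(0,1)\big|\Big)\tag{3}$$

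intervals. Greedy assignment in order of left endpoints therefore partitions these variables into at most $\kappa$ chains.

Consider a chain $z=(z_1,\dots,z_q)$ with levels $\rho_1<\dots<\rho_q$. Apply Lemma 1 with $\sigma_0=0$ and with $\sigma_r$ the right endpoint of the interval of $z_r$. Introduce one free variable $y_c$ for the chain, and form the $q+1$ expressions $Uz+\gamma y_c$. Place expression $r$ in the group labeled $\sigma_r$.

Let $g_s$ be the vector of expressions in the group labeled $\tau_s$, and write

$$g=(g_0,\dots,g_P)=M(x,t)+\Gamma y .$$

Let $D$ be the diagonal matrix that equals $\tau_sI$ on block $s$. Applying Lemma 1 to each chain gives

$$M^\top M=I,\qquad M^\top DM=\operatorname{diag}(\theta_1,\dots,\theta_n,\tau_1,\dots,\tau_{P-1}),\qquad\ker M^\top=\operatorname{range}\Gamma.\tag{4}$$

**Definition 3.** The *interlaced $P$-split formulation* is

$$\|g_0\|\le\lambda_0,\qquad\|g_s\|\le t_s\quad(1\le s\le P-1),\qquad\|g_P\|\le\lambda_1,\tag{5}$$

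together with $\lambda_0+\lambda_1=1$ and $\lambda\in\{0,1\}^2$.

It has $P+1$ second-order cones and at most $P-1+\kappa$ auxiliary variables. Each $t_s$ bounds one group and also occurs inside other groups.

### Illustrative example

Let $n=5$ and $\theta=(\frac19,\frac13,\frac12,\frac23,\frac89)$. Take the breakpoints $0,\frac12,1$ and the chains $\{x_1,x_5\}$, $\{x_2,x_4\}$, $\{t_1\}$. Then (5) reads

$$\begin{aligned}
\Big\|\Big(\tfrac{-8x_1-x_5+4y_1}{9},\ \tfrac{-2x_2-x_4+2y_2}{3},\ \tfrac{y_3-t_1}{\sqrt2}\Big)\Big\|&\le\lambda_0,\\
\Big\|\Big(\tfrac{4x_1-4x_5+7y_1}{9},\ \tfrac{2x_2-2x_4+y_2}{3},\ x_3\Big)\Big\|&\le t_1,\\
\Big\|\Big(\tfrac{x_1+8x_5+4y_1}{9},\ \tfrac{x_2+2x_4+2y_2}{3},\ \tfrac{y_3+t_1}{\sqrt2}\Big)\Big\|&\le\lambda_1 .
\end{aligned}$$

It has four auxiliary variables. By Theorem 1 below, its relaxation gives the exact bound $x_1+x_5\le1$.

In contrast, every $P$-split relaxation from [9] over $\mathcal X=[-1,1]^5$ contains a point with $x_1+x_5=4/3$. Indeed, apart from the box, its constraints are linear in the squares $x_i^2$ and the added variables. Averaging these quantities for $\sqrt{8/9}\,e_1\in E_0$ and $\sqrt{8/9}\,e_5\in E_1$ shows that $\frac23(e_1+e_5)$ is feasible.

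### 3.1 Properties of the formulations and their continuous relaxations

The next lemma supplies multipliers that cancel the variables $t_s$.

**Lemma 2.** *For every $u\in\mathbb R^n$ there is $v\in\mathbb R^{P-1}_{\ge0}$ such that the blocks of $\eta=M(u,v)$ satisfy*

$$\|\eta_0\|=h_0(u),\qquad\|\eta_s\|=v_s\quad(1\le s\le P-1),\qquad\|\eta_P\|=h_1(u).$$

*Proof.* We first obtain the middle equations, which are vacuous if $P=1$. Let $\Phi_u(v)$ list the norms of blocks $1,\dots,P-1$ of $M(u,v)$.

If $v\ge0$ and $v\ne0$, then block $0$ of $M(0,v)$ is nonzero, because row $0$ of every chain matrix is negative. Also $\|M(0,v)\|=\|v\|$. By compactness and homogeneity, there is $\beta<1$ with $\|\Phi_0(v)\|\le\beta\|v\|$ for all $v\ge0$. Thus $\|\Phi_u(v)\|\le\|u\|+\beta\|v\|$, and $\Phi_u$ maps $\{v\ge0:\|v\|\le\|u\|/(1-\beta)\}$ continuously into itself. Brouwer's theorem gives a fixed point $v$.

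For this $v$, (4) yields

$$\sum_{s=1}^{P-1}\tau_sv_s^2+\|\eta_P\|^2=\eta^\top D\eta=h_1(u)^2+\sum_{s=1}^{P-1}\tau_sv_s^2 .$$

Hence $\|\eta_P\|=h_1(u)$. The same computation with $I-D$ gives $\|\eta_0\|=h_0(u)$. ∎

**Theorem 1.** *Every interlaced $P$-split formulation of (1) is ideal.*

*Proof.* Let $(x,\lambda,t,y)$ be feasible for the relaxation. Then $\lambda\ge0$ by (5). Given $u$, take $v$ and $\eta$ from Lemma 2. Since $M^\top g=(x,t)$, the Cauchy–Schwarz inequality in each block gives

$$u^\top x+v^\top t=\eta^\top g\le\lambda_0h_0(u)+v^\top t+\lambda_1h_1(u).$$

So $(x,\lambda)\in\mathcal H$ by (2).

Conversely, every boundary point of $E_1$ has the form $x=\Theta u$ with $h_1(u)=1$. Take $v$ and $\eta$ from Lemma 2, and set $t_s=\tau_sv_s$ and $g=D\eta$. By (4), $M^\top g=(x,t)$, so $g=M(x,t)+\Gamma y$ for some $y$. The block norms of $g$ are $0,t_1,\dots,t_{P-1},1$. Thus (5) holds with $\lambda=(0,1)$.

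For $E_0$, use $x=(I-\Theta)u$ with $h_0(u)=1$, together with $t_s=(1-\tau_s)v_s$ and $g=(I-D)\eta$. The projection of the relaxation is convex, so it contains $\mathcal H$. ∎

**Corollary 1.** *For every $P\ge1$, disjunction (1) has an ideal formulation with at most $P+1$ second-order cones and at most $P+\lceil(n-1)/P\rceil$ auxiliary variables. In particular, $\lceil2\sqrt{n-1}\,\rceil$ auxiliary variables suffice.*

*Proof.* For $P=1$ we have $\kappa=n$. For $P\ge2$, put $b=\lceil(n-1)/P\rceil$. As interior breakpoints, take the distinct values among $\theta_{1+sb}$ with $1\le s\le P-1$ and $1+sb\le n$. The two outer open intervals contain at most $b$ levels each, and the others at most $b-1$. By (3), $\kappa\le b+1$, so there are at most $P+b$ auxiliary variables.

Now let $k=\lceil2\sqrt{n-1}\,\rceil$ and $P=\lfloor k/2\rfloor$. Then $P(k-P)=\lfloor k^2/4\rfloor\ge n-1$, so $P+\lceil(n-1)/P\rceil\le k$. ∎

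## 4 Lower bounds for admissible formulations

This section shows that every ideal admissible formulation has breakpoints of its own, with few levels between consecutive ones. We work in a setting that also covers Section 5.

Let $N\ge4$. Let $Z\subset\mathbb R^N$ be a compact convex set on which some linear function $\ell$ equals $1$, and let $C$ be the cone generated by $Z$. Let $Q_0,Q_1$ be symmetric $N\times N$ matrices, and put

$$T_w=\{e:e^\top Q_0w=e^\top Q_1w=0\},\qquad H_l(e,f)=-e^\top Q_lf,\qquad H=H_0+H_1 .$$

**Definition 4.** A *contact patch* is a nonempty, relatively open, semialgebraic subset $W$ of $\{w:w^\top Q_0w=w^\top Q_1w=0\}$ such that, for every $w\in W$:

(a) $w^\top z\ge0$ for all $z\in C$, and $Q_0w,Q_1w$ are linearly independent points of $C$;

(b) $H(e,e)>0$ for every $e\in T_w$ that is not a multiple of $w$.

A point $w\in W$ is *nondegenerate* if $T_w\cap\ker R_\sigma=\{0\}$ for all $\sigma\in[0,1]$, where $R_\sigma=(1-\sigma)Q_1-\sigma Q_0$.

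In our applications, $w$ is a hyperplane touching both disjuncts, and $Q_0w,Q_1w$ are the contact points. By (a), $W$ is a smooth manifold of dimension $N-2$ with tangent space $T_w$. The forms $H_l$ are well defined on $\overline T_w=T_w/\mathbb Rw$, which has dimension $N-3$. By (b), $H$ is an inner product on this quotient. Define the self-adjoint operator $S_w$ on it by

$$H(S_we,f)=H_1(e,f).$$

Eigenvalues are counted with multiplicity.

**Proposition 1.** *Let $W$ be a contact patch. Suppose that $Z$ is the projection of a set in $\mathbb R^{N+k}$ defined by finitely many admissible constraints, at most $m$ of them nonlinear. Then there are $w\in W$, an integer $0\le P\le\min\{k,m-1\}$, and numbers $0\le\sigma_0<\dots<\sigma_P\le1$ with the following properties.*

1. *All eigenvalues of $S_w$ lie in $[\sigma_0,\sigma_P]$, and each interval $(\sigma_{s-1},\sigma_s)$ contains at most $k-P$ of them.*
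2. *If $w$ is nondegenerate, then $P\ge1$ and $N-3\le P(k-P)$.*

We use three standard facts from semialgebraic geometry [3]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a smooth semialgebraic manifold is smooth on a dense open semialgebraic subset. In a finite semialgebraic partition of such a manifold, some part has nonempty interior.

*Proof.* **Step 1: Lifts and multipliers.** Let $\mathcal F$ be the lifted feasible set, $\mathcal E$ its linear span, and $\pi$ the projection onto $\mathbb R^N$. Since $\ell\circ\pi=1$ on $\mathcal F$, we can write the constraints as $L_jz\in K_j$ with $L_j$ linear on $\mathcal E$.

Replace $K_j$ by its smallest face containing $L_j\mathcal F$, regarded as a cone in its own span. Admissible cones remain admissible, and polyhedral cones remain polyhedral. We have

$$\mathcal F=\{z\in\mathcal E:\ell(\pi z)=1,\ L_jz\in K_j\ \ \forall j\},$$

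and every $L_j$ maps a relative interior point of $\mathcal F$ into the interior of $K_j$.

For $w\in W$, the minimum of $w^\top\pi z$ on $\mathcal F$ is $0$ by (a). Conic duality under strict feasibility [2] therefore gives $\xi_j$ in the dual cones $K_j^*$ such that

$$\sum_j\langle\xi_j,L_jz\rangle=w^\top\pi z\qquad\forall z\in\mathcal E .$$

By Carathéodory's theorem for cones, we may assume that the functionals $\langle\xi_j,L_j\,\cdot\,\rangle$ with $\xi_j\ne0$ are linearly independent. By (a), there are also $z_0,z_1\in\mathcal E$ with $\pi z_l=Q_lw$ and $L_jz_l\in K_j$ for all $j$.

Choose $\xi_j$ and $z_l$ as semialgebraic functions of $w$. After shrinking $W$ to an open subset, they are smooth and $J=\{j:\xi_j\ne0\}$ is constant.

**Step 2: A weight for each relevant cone.** For $w,w'\in W$,

$$\sum_{j\in J}\langle\xi_j(w'),L_jz_l(w)\rangle=w'^\top Q_lw.\tag{6}$$

The terms are nonnegative, so all vanish when $w'=w$. Hence $L_jz_0(w)$ and $L_jz_1(w)$ lie in the face $K_j\cap\xi_j(w)^\perp$.

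Put $\omega_j=L_j(z_0+z_1)$. By admissibility, we can shrink $W$ so that, for each $j\in J$, one of the following holds throughout $W$:

- the face is constant;
- $\omega_j=0$, so that $L_jz_0=L_jz_1=0$ by pointedness;
- $K_j$ is not polyhedral, and the face is a ray spanned by $\omega_j\ne0$.

In the first two cases, term $j$ of (6) is identically zero. Let $J'$ be the set of the remaining indices, so $|J'|\le m$. For $j\in J'$ there is a smooth function $a_j:W\to[0,1]$ with

$$L_jz_0=(1-a_j)\,\omega_j,\qquad L_jz_1=a_j\,\omega_j.\tag{7}$$

From now on, fix $w\in W$. Functions and differentials without a stated base point are evaluated at $w$. With $\psi_j(w')=\langle\xi_j(w'),\omega_j(w)\rangle\ge0$, equation (6) becomes

$$\sum_{j\in J'}(1-a_j)\psi_j(w')=w'^\top Q_0w,\qquad\sum_{j\in J'}a_j\psi_j(w')=w'^\top Q_1w.\tag{8}$$

**Step 3: Second derivatives.** Let $G_j$ be the Hessian of $\psi_j$ at its minimizer $w$. It is a positive semidefinite form on $T_w$.

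The function $\langle\xi_j(w'),\omega_j(w'')\rangle$ is nonnegative and vanishes when $w'=w''$. Thus $\langle d\xi_j(\cdot),\omega_j\rangle=0$ at every point of $W$. Differentiating this identity in local coordinates gives

$$G_j(e,f)=-\langle d\xi_j(f),d\omega_j(e)\rangle.\tag{9}$$

For $w'\in W$ we have

$$w'^\top Q_lw=-\tfrac12(w'-w)^\top Q_l(w'-w).\tag{10}$$

Taking Hessians in (8) therefore yields

$$H=\sum_{j\in J'}G_j,\qquad H_1=\sum_{j\in J'}a_jG_j.\tag{11}$$

Since $H(w,w)=0$, each $G_j$ is well defined on $\overline T_w$. Since $N\ge4$, the set $J'$ is nonempty.

Let $\sigma_0<\dots<\sigma_P$ be the distinct values of $a_j$, $j\in J'$. Then $P+1\le\min\{|J|,m\}$. By (11), the eigenvalues of $S=S_w$ lie in $[\sigma_0,\sigma_P]$.

**Step 4: Counting dimensions.** Let $\mathcal N\subset\mathcal E$ be the common kernel of the functionals $\langle\xi_j,L_j\,\cdot\,\rangle$, $j\in J$. By their independence,

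$$\dim\mathcal N\le N+k-|J|\le N+k-P-1 .$$

The space $\mathcal N$ contains the two-dimensional space $F=\operatorname{span}(z_0,z_1)$. It also contains the range of $dz_l$, because $w'\mapsto\langle\xi_j(w),L_jz_l(w')\rangle$ is minimized at $w$.

Identify $\overline T_w$ with a complement of $\mathbb Rw$ in $T_w$, and consider the linear map

$$\overline T_w\times\overline T_w\to\mathcal N/F,\qquad(e_0,e_1)\mapsto dz_0(e_0)-dz_1(e_1).$$

Its kernel has dimension at least $2(N-3)-(N+k-P-3)=(N-3)-(k-P)$.

Take $(e_0,e_1)$ in the kernel and put $p=e_0+e_1$. For $j\in J'$ and any $f$, the functional $\langle d\xi_j(f),L_j\,\cdot\,\rangle$ vanishes on $F$. Applying it to $dz_0(e_0)-dz_1(e_1)$, and using (7) and (9), gives $(1-a_j)G_j(e_0,f)=a_jG_j(e_1,f)$. Equivalently,

$$G_j(e_0,f)=a_jG_j(p,f).$$

Summing over $j$ gives $e_0=Sp$ by (11), so $p$ determines $(e_0,e_1)$. It follows that $P\le k$, and that these vectors $p$ form a subspace $V\subset\overline T_w$ of codimension at most $k-P$ with

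$$G_j(Sp,\cdot)=a_jG_j(p,\cdot)\qquad\forall p\in V,\ j\in J'.\tag{12}$$

**Step 5: Open intervals.** Let $\sigma<\sigma'$ be consecutive numbers among $\sigma_0,\dots,\sigma_P$. For $p\in V$, equations (11) and (12) give

$$H\big((S-\sigma)p,(S-\sigma')p\big)=\sum_{j\in J'}(a_j-\sigma)(a_j-\sigma')\,G_j(p,p).\tag{13}$$

Every term on the right is nonnegative. The left side is negative if $p\ne0$ is a combination of eigenvectors with eigenvalues in $(\sigma,\sigma')$. The span of these eigenvectors thus meets $V$ only in $0$, so its dimension is at most $k-P$. This proves part 1.

**Step 6: Third derivatives.** Assume that $w$ is nondegenerate. We claim that, for every $\sigma\in[0,1]$,

$$e\in\overline T_w\ \text{ and }\ G_j(e,\cdot)=0\text{ whenever }a_j\ne\sigma\quad\Longrightarrow\quad e=0.\tag{14}$$

Suppose that $e\in T_w\setminus\mathbb Rw$ represents a counterexample. By (8),

$$w'^\top R_\sigma w=\sum_{j\in J'}(a_j-\sigma)\psi_j(w').\tag{15}$$

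Taking Hessians shows that $R_\sigma e$ is orthogonal to $T_w$. Hence $R_\sigma e=\alpha Q_0w+\beta Q_1w$ for some $\alpha,\beta$.

Take a smooth curve $w(r)=w+re+r^2f+O(r^3)$ in $W$. If $a_j\ne\sigma$, then $\psi_j(w(r))$ is nonnegative, and its value and first two derivatives vanish at $r=0$. Its third derivative must then vanish too. So the right side of (15) is $O(r^4)$ along the curve. By (10), the coefficient of $r^3$ on the left is $-f^\top R_\sigma e$. Therefore

$$\alpha f^\top Q_0w+\beta f^\top Q_1w=0 .$$

The coefficient of $r^2$ in $w(r)^\top Q_lw(r)=0$ gives $2f^\top Q_lw=H_l(e,e)$. By (11), $H_0(e,e)=(1-\sigma)H(e,e)$ and $H_1(e,e)=\sigma H(e,e)$, with $H(e,e)>0$. Thus $\alpha(1-\sigma)+\beta\sigma=0$, so $(\alpha,\beta)=c\,(-\sigma,1-\sigma)$ for some $c$.

This says that $R_\sigma(e-cw)=0$. As $e-cw$ is a nonzero vector of $T_w$, it contradicts nondegeneracy. This proves (14).

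**Step 7: Closed intervals.** By (14), the $a_j$ are not all equal, so $P\ge1$. Let $\sigma<\sigma'$ be consecutive, and let $p\in V$ be a combination of eigenvectors with eigenvalues in $[\sigma,\sigma']$. The left side of (13) is nonpositive, so $G_j(p,\cdot)=0$ whenever $a_j\notin\{\sigma,\sigma'\}$.

By (12), $G_j((S-\sigma')p,\cdot)=0$ whenever $a_j\ne\sigma$. Hence $(S-\sigma')p=0$ by (14). Symmetrically, $(S-\sigma)p=0$, so $p=0$.

Each of the $P$ closed intervals therefore contains at most $k-P$ eigenvalues. Together they contain all $N-3$. ∎

**Theorem 2.** *Suppose that the levels $\theta_1,\dots,\theta_n$ are distinct. An ideal admissible formulation of (1) has at least two nonlinear constraints. If at most $m\ge2$ are allowed, the least possible number of auxiliary variables is*

$$\min_{1\le P\le m-1}\Big(P+\Big\lceil\frac{n-1}{P}\Big\rceil\Big).$$

*If the number of constraints is unrestricted, it is $\lceil2\sqrt{n-1}\,\rceil$.*

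*Proof.* Corollary 1 gives the upper bounds. For the lower bounds, take $Z=\mathcal H$, $N=n+2$, $\ell=\lambda_0+\lambda_1$, and

$$Q_0=\operatorname{diag}(-A_0,1,0),\quad Q_1=\operatorname{diag}(-A_1,0,1),\quad W=\{(u,h_0(u),h_1(u)):u_i\ne0\ \forall i\}.$$

Condition (a) follows from (2) and from $-A_lu/h_l(u)\in E_l$. A tangent vector $e$ is determined by its first block $v\in\mathbb R^n$, and

$$H_l(e,e)=v^\top A_lv-\frac{(u^\top A_lv)^2}{u^\top A_lu}.\tag{16}$$

This is positive unless $v$ is a multiple of $u$, which gives (b).

The matrix $R_\sigma=\operatorname{diag}(\sigma I-\Theta,-\sigma,1-\sigma)$ has at most one zero diagonal entry. No coordinate vector lies in $T_w$, because $(Q_0+Q_1)w=(-u,h_0(u),h_1(u))$ has no zero entry. So every $w\in W$ is nondegenerate.

Proposition 1 now gives $1\le P\le m-1$ with $n-1\le P(k-P)\le k^2/4$. ∎

Repeated levels can allow smaller formulations, but the interlaced class remains nearly optimal.

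**Corollary 2.** *For arbitrary levels, if (1) has an ideal admissible formulation with $k$ auxiliary variables, then it has an interlaced formulation with at most $k+4$.*

*Proof.* Use the same contact patch, and identify $\overline T_w$ with $\mathbb R^n/\mathbb Ru$. If $u^\top\Theta(I-\Theta)p=0$, then (16) gives $H_0(\Theta p,\cdot)=H_1(p-\Theta p,\cdot)$. Hence $S_wp=\Theta p$ modulo $u$. So $S_w$ is the compression of $\Theta$ to the hyperplane orthogonal to $u$, in the inner product defined by $\Theta(I-\Theta)$. By Cauchy interlacing, its $i$th eigenvalue lies in $[\theta_i,\theta_{i+1}]$.

By part 1 of Proposition 1, each $(\sigma_{s-1},\sigma_s)$ contains at most $k-P+1$ levels. The intervals $(0,\sigma_0)$ and $(\sigma_P,1)$ contain at most one each. Take $\{0,\sigma_0,\dots,\sigma_P,1\}$ as the set of breakpoints. There are at most $P+1$ variables $t_s$, and $\kappa\le k-P+3$ by (3). ∎

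## 5 Beyond ideal formulations

The strength of relaxations in [9] is measured in the $x$-space. We now restore the centers and show that this weaker requirement changes little for generic disjoint ellipsoids.

**Theorem 3.** *Let $n\ge4$. Suppose that $E_0$ and $E_1$ are disjoint, the levels are distinct, and $c_1-c_0$ has no zero entry in the coordinates of Section 2. Then every description of $\operatorname{conv}(E_0\cup E_1)$ as a projection of a finite system of admissible constraints has at least $2\sqrt{n-2}$ variables besides $x$. In particular, a sharp admissible formulation has at least $\lceil2\sqrt{n-2}\,\rceil-1$ auxiliary variables.*

*Proof.* Take $Z=\operatorname{conv}(E_0\cup E_1)\times\{1\}$ and $N=n+1$. For $w=(u,r)$, put $\beta_l=r+c_l^\top u$, and define $Q_l$ by

$$w^\top Q_lw=\beta_l^2-u^\top A_lu,\qquad\text{so that}\qquad Q_lw=(\beta_lc_l-A_lu,\ \beta_l).$$

Let $W_0=\{(u,r):u\ne0,\ \beta_0=h_0(u),\ \beta_1=h_1(u)\}$. The difference of the support functions of $E_0$ and $E_1$ has opposite signs at the two unit normals of a strictly separating hyperplane. It therefore vanishes somewhere on the sphere, so $W_0\ne\emptyset$.

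For $w\in W_0$, the inequality $u^\top x+r\ge0$ holds on both ellipsoids. Also, $Q_lw$ is a positive multiple of a point of $E_l\times\{1\}$. These two points are distinct, which gives (a). Formula (16) holds again and gives (b). Thus $W_0$ is a contact patch.

Next, every matrix $\alpha_1Q_1-\alpha_0Q_0$ with $(\alpha_0,\alpha_1)\ne0$ has a kernel of dimension at most one. Indeed, a kernel vector $(u,r)$ satisfies

$$\alpha_1\beta_1=\alpha_0\beta_0=:\beta,\qquad(\alpha_1A_1-\alpha_0A_0)u=\beta(c_1-c_0).$$

The diagonal matrix in the second equation has at most one zero diagonal entry. If it has none, $\beta$ determines $u$. If it has one, then $\beta=0$ and $u$ lies on the corresponding axis. In both cases, $(u,\beta)$ determines $r$.

Since $Q_0$ is nonsingular, only finitely many of these matrices are singular, up to scaling. The degenerate points of $W_0$ therefore lie in finitely many hyperplanes $\nu^\top w=0$, where $\nu=Q_0e\ne0$ and $e$ spans one of the kernels.

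Suppose that one of these hyperplanes contains a nonempty open subset of $W_0$. At each point $w$ of that subset, $\nu$ is orthogonal to $T_w$. Hence $\nu=(\alpha_1Q_1-\alpha_0Q_0)w$ for some $(\alpha_0,\alpha_1)\ne0$. The set of such $w$ has dimension at most two: the nonsingular matrices contribute two parameters, and each singular direction contributes a scale and a one-dimensional kernel. This contradicts $\dim W_0=n-1\ge3$.

Removing the hyperplanes thus leaves a contact patch of nondegenerate points. If there are $k'$ variables besides $x$, Proposition 1 gives $n-2\le k'^2/4$. A sharp formulation with $k$ auxiliary variables has $k'=k+1$ after $\lambda_0$ is eliminated. ∎

For $n\ge4$, this bound differs from $\lceil2\sqrt{n-1}\,\rceil$ by at most two.

## 6 Computational considerations

The coefficients of (5) are given by Lemma 1 and may be irrational. The fixed point in Lemma 2 is needed only in the proof.

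With $k$ auxiliary variables, the cones in (5) have total dimension $n+k+P+1$. For the choice in Corollary 1, this is $n+O(\sqrt n)$, compared with $2n+2$ for the extended convex hull formulation. A saving therefore remains for large $n$ even if a solver introduces a variable for every cone entry. The cost is density, since each variable can occur in up to $P+1$ expressions. We have not tested the effect on solution times.

The constraints (5) are homogeneous. Without the equation $\lambda_0+\lambda_1=1$, they describe $\lambda\ge0$ and $x\in\lambda_0E_0+\lambda_1E_1$. A disjunction of $d$ ellipsoids can thus be handled in pairs, with one copy of $x$ for each pair and one for an unpaired ellipsoid. This gives an ideal formulation with at most

$$(\lceil d/2\rceil-1)\,n+\lfloor d/2\rfloor\,\lceil2\sqrt{n-1}\,\rceil$$

auxiliary variables, in place of $(d-1)n$. We do not claim optimality for $d\ge3$.

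If a domain $\mathcal X$ cuts the ellipsoids, adding $x\in\mathcal X$ keeps the formulations correct, but they need not remain ideal.

## 7 Conclusions

For a disjunction of two ellipsoids, splitting can be made exact with $\lceil2\sqrt{n-1}\,\rceil$ auxiliary variables. When the levels are distinct, no ideal admissible formulation uses fewer, and the interlaced formulations are optimal for every limit $m\ge2$ on the number of nonlinear constraints. Under the assumptions of Theorem 3, no choice of partitions, bounds, linking constraints or further admissible constraints makes a formulation sharp with fewer than $\lceil2\sqrt{n-2}\,\rceil-1$ auxiliary variables. We leave open the optimal count for three or more axis-parallel ellipsoids, and the effect of semidefinite constraints.

## References

[1] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44, 1998.

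[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[3] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. *Mathematical Programming* 86:595–614, 1999.

[5] M. Conforti, M. Di Summa and Y. Faenza. Balas formulation for the union of polytopes is optimal. arXiv:1711.00891.

[6] K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canadian Journal of Mathematics* 9:298–304, 1957.

[7] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175:109–118, 2019.

[8] J. Gouveia, P. A. Parrilo and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38:248–264, 2013.

[9] J. Kronqvist, R. Misener and C. Tsay. $P$-split formulations: A class of intermediate formulations between big-M and convex hull for disjunctive constraints. arXiv:2202.05198.

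[10] G. Li and K. Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089.

[11] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry* 2:26–44, 2018.

[12] J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. *Mathematical Programming* 177:21–53, 2019.

[13] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43:441–466, 1991.
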